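\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\two}{\mathrm{two}}
\newcommand{\one}{\mathrm{one}}

\title{The Gains from Collusion in Cost Sharing\\ with Hidden Time Flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers who share the cost of service dates can lower their joint bill by reporting narrower time windows. Pourpouneh and Rajabighamchi showed that, in general, no core-selecting rule prevents this. We ask how much of its bill a coalition can be made to keep. We consider budget-balanced rules that charge no group more than $\gamma\geq1$ times its stand-alone cost, and we measure manipulation by the ratio of a coalition's truthful bill to its bill after concealment.

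We determine the optimal worst-case ratio in the large-population limit. When the true windows can be served on at most $m$ dates, it equals $\max\{1,m/(2\gamma)\}$ if both endpoints can be misreported, and $\max\{1,(m-\gamma)/(2\gamma)\}$ if the same endpoint of every window is verified. Hence no constant relaxation of the core yields a ratio that is bounded over all populations and profiles. This remains true if the operator recovers only a constant fraction of its cost.

For the exact core, these ratios are reached with $2m-1$ customers. For fixed $\gamma>1$, large ratios require far larger populations. We construct rules for $n$ customers with ratio $O(\log n/\log\log n)$ without verification and $2^{O(\log^*n)}$ with a verified endpoint, whatever the number of dates.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A carrier runs one hundred trips in a season and divides their cost among its shippers, each of whom names a window in which her load may leave. Some shippers agree to name narrower windows than they need and to share what they save. If they can save a tenth of their bill, the carrier may accept the loss. If they can pass nearly all of it to the other shippers, the tariff is of little use. The carrier therefore needs to know how large the saving can be under a well-designed rule.

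\citet{pourpouneh2026} introduced this model and determined when the saving can be made zero. A core-selecting rule achieves this for at most three customers if windows can be narrowed from both ends, and for at most five if one endpoint is verified. Beyond these boundaries, a natural compromise is to relax both requirements in relative terms. For instance, one could allow every group to be charged up to twice its stand-alone cost, and ask only that a manipulating coalition still pay a tenth of its truthful bill. We ask whether some compromise of this kind works for every population size.

We call a rule $\gamma$-core-selecting if it recovers the cost exactly and charges no group more than $\gamma$ times its stand-alone cost. Its ratio is the largest factor by which a coalition can divide its total bill through concealment.

Our main result gives the optimal ratio in large populations. Suppose that the true intervals require $m$ dates. A greedy rule that collects the cost from the two ends of the time line guarantees the ratio $\max\{1,m/(2\gamma)\}$. In the limit, no rule does better. Once there are enough customers, every $\gamma$-core-selecting rule admits a coalition that owes almost the entire cost of $m$ activations and can reduce its bill to about $2\gamma$ activations or less. Verifying one endpoint only replaces $m$ by $m-\gamma$. Thus every compromise of the above kind fails. It also fails with subsidies, and when each customer conceals an arbitrarily small fraction of her interval.

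The populations needed for this failure depend sharply on $\gamma$. For the exact core, $2m-1$ customers suffice. For any fixed $\gamma>1$, a rule defined by a convex program has ratio $O(\log n/\log\log n)$ for $n$ customers. With a verified endpoint, a second rule has ratio $2^{O(\log^*n)}$, where $\log^*$ is the iterated logarithm. On that domain, every bound $\rho$ on the ratio eventually becomes infeasible, but not before the population reaches a tower of twos of height $\Omega(\log\rho)$. We do not determine the exact order of growth in $n$.

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:large} derives the exact large-population ratios, and Section~\ref{sec:finite} constructs the two rules for finite populations. Section~\ref{sec:robustness} treats small concealment and subsidies, and Section~\ref{sec:conclusion} concludes.

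\section{Related Literature}\label{sec:literature}

The closest work is \citet{pourpouneh2026}, from which we take the model, the contraction domains and the two greedy procedures. Besides the population boundaries, they prove that additive violations of the core and of coalitional contraction-proofness must together grow linearly in $n$. Their proof replicates a small instance, so the total cost grows at the same rate and only small relative errors are excluded. Our impossibility result excludes all constant relative errors, and our positive results show that it cannot be obtained by replicating a fixed instance.

At a fixed profile, the cost game is a minimum-coloring game \citep{deng1999,okamoto2008}, and the multiplicative relaxation of the core is that of \citet{faigle1993}. \citet{immorlica2008} bound the cost that cross-monotonic shares can recover, and \citet{kumabe2024} construct approximate core allocations that are Lipschitz in the edge weights of matching and spanning-tree games. Our requirement is different: the effect of a change in reports must be bounded by the payment of those who make it. The ratio we use is a coalitional version of the incentive ratio of \citet{chen2011}. \citet{huang2025} study group incentive ratios in fair division, based on the gains of individual members. We compare total payments, as is appropriate when members can make side payments.

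Several of our tools come from other areas. The impossibility proof uses the partition theorem of \citet{nashwilliams1965}. Ramsey arguments are a standard source of lower bounds for local algorithms \citep{naor1995}, although our rules see the whole profile. The rule in Section~\ref{sec:power} is derived from the $\alpha$-fair allocations of \citet{mo2000}, and its analysis follows the principle that regularized optima are stable \citep{bousquet2002}. Section~\ref{sec:anchor} adapts the deterministic coin tossing of \citet{cole1986}. Similar recursions underlie differentially private algorithms for interior points and quasi-concave optimization, where errors exponential in $\log^*$ also arise \citep{beimel2013,cohen2023}. Choosing sparse cut points and optimizing between them gives distributed $(1+\varepsilon)$-approximations for independent sets in interval graphs \citep{konrad2018}. In our setting, a customer who disturbs the cut points must in addition pay for her influence.

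\section{Model and Notation}\label{sec:model}

The set of customers is $N=\{1,\ldots,n\}$. A profile $I$ gives each customer a nonempty compact interval $I_i=[\ell_i,r_i]\subseteq\R$. The activation cost is normalized to one. The cost of a coalition $S$ is therefore $\tau_I(S)$, the least number of dates that meet all its intervals. We abbreviate $\tau_I(N)$ to $\tau_I$, and write $x_S=\sum_{i\in S}x_i$ and $q^+=\max\{q,0\}$.

A \emph{contraction} $I\to J$ satisfies $J_i\subseteq I_i$ for every $i$, which implies $\tau_J\geq\tau_I$. Its set of contracting customers is $D(I,J)=\{i:J_i\neq I_i\}$. The \emph{two-sided domain} admits all contractions. The \emph{right-only domain} admits those that preserve every left endpoint. The left-only domain is its mirror image, so we state one-sided results for the right-only domain.

A rule $x$ assigns a payment vector $x(I)\in\R^N$ to each profile. For $\gamma\geq1$, it is \emph{$\gamma$-stable} if
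\[
x_S(I)\leq\gamma\,\tau_I(S)\qquad\text{for all $I$ and all $S\subseteq N$}.
\]
It is \emph{$\gamma$-core-selecting} if, in addition, $x_N(I)=\tau_I$ for all $I$. We assume neither symmetry nor continuity. Negative payments are allowed, although the rules we construct do not use them.

A rule has \emph{ratio $\rho\geq1$ at $I$} if
\begin{equation}\label{eq:ratio}
x_C(I)\leq\rho\,x_C(J)
\end{equation}
for every admissible contraction $I\to J$ and every coalition $C\supseteq D(I,J)$. Ratio one at all profiles is the strong coalitional contraction-proofness of \citet{pourpouneh2026}. Our lower bounds use only $C=D(I,J)$, so they also apply to their weaker notion.

Let $\rho^{\two}_\gamma(n,m)$ be the infimum of all $\rho$ for which some $\gamma$-core-selecting rule for $n$ customers has ratio $\rho$, on the two-sided domain, at every $I$ with $\tau_I\leq m$. Define $\rho^{\one}_\gamma(n,m)$ in the same way on the right-only domain.

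For a date $t$, let $w_I(t)$ be the customer with the smallest right endpoint among those with $\ell_i>t$, with ties broken by index. The \emph{forward sequence} is $a_1=w_I(-\infty)$, $a_{s+1}=w_I(r_{a_s})$, continued as long as possible. The \emph{backward sequence} $b_1,b_2,\ldots$ is its mirror image and starts with the largest left endpoint. We use three standard facts. The cost of a coalition equals the largest number of pairwise disjoint intervals in it. Both sequences have $\tau_I$ members. Finally, $a_s$ ends no later than the $s$th interval from the left in any pairwise disjoint subfamily.

\begin{lemma}[Greedy comparison]\label{lem:greedy}
Let $I\to J$ be a contraction. If $w_J(t)$ exists and does not contract, then $w_I(t)=w_J(t)$.
\end{lemma}
\begin{proof}
This customer is eligible at $I$ and has the same right endpoint there. Every other customer who is eligible at $I$ is eligible at $J$ with a weakly smaller right endpoint. A customer preferred to her at $I$ would therefore be preferred at $J$.
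\end{proof}

The following example extends the five-firm example of \citet{pourpouneh2026}.

\begin{example}\label{ex:path}
Let $m\geq3$, $n=2m-1$ and $I_i=[3i,3i+4]$, so that only consecutive intervals meet and $\tau_I=m$. Every core allocation satisfies $x_i\geq\tau_I-\tau_I(N\setminus\{i\})\geq0$. Hence each odd customer pays one and each even customer pays zero. Let the odd customers contract so that $1$ and $n$ become isolated and all other overlaps remain. The cost rises to $m+1$, and by the same inequality it is paid by customers $1$ and $n$ and the $m-1$ even customers. The bill of the contracting customers falls from $m$ to $2$.

On the right-only domain, customer $n-1$ can contract in place of customer $n$ and produce the same overlaps. The bill then falls from $m-1$ to $2$. Thus $\rho^{\two}_1(2m-1,m)\geq m/2$ and $\rho^{\one}_1(2m-1,m)\geq(m-1)/2$.
\end{example}

\section{Large Populations}\label{sec:large}

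Example~\ref{ex:path} depends on the core allocations being unique. When $\gamma>1$, a rule can spread the cost over many customers, and the example no longer determines its payments. This section shows that in large populations the added freedom improves the two-sided ratio by no more than the factor $\gamma$. We first give the rule and then prove that it is optimal in the limit.

\subsection{Possibility for all \texorpdfstring{$n$}{n}}

To \emph{collect} an amount $q$ along a sequence of customers, charge its $s$th member
\[
\alpha_s(q)=\min\{\gamma,(q-(s-1)\gamma)^+\}.
\]
The \emph{two-ended rule} collects $\phi_I$ along the forward sequence and $\tau_I-\phi_I$ along the backward sequence. We take $\phi_I=\tau_I/2$ on the two-sided domain and $\phi_I=(\tau_I-\gamma)^+/2$ on the right-only domain. Both collected amounts are nondecreasing in $\tau_I$.

\begin{theorem}[Two-ended rule]\label{thm:ends}
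For every $n$ and $\gamma\geq1$, the two-ended rule is $\gamma$-core-selecting. On the respective domain, it has ratio $\max\{1,\phi_I/\gamma\}$ at every profile $I$.
\end{theorem}
\begin{proof}
The payments add up to $\tau_I$. To prove stability, list $\tau_I$ pairwise disjoint intervals from left to right. For $0<s<\tau_I$, customer $a_s$ ends no later than the $s$th of them, and $b_{\tau_I-s}$ begins no earlier than the $(s+1)$st. Hence, for $0\leq s\leq\tau_I$, the customers $a_1,\ldots,a_s,b_1,\ldots,b_{\tau_I-s}$ have pairwise disjoint intervals, and charging each of them one gives a core allocation. Collecting $\phi_I$ and $\tau_I-\phi_I$ with the cap $1$ in place of $\gamma$ gives a convex combination of these allocations for $s=\lfloor\phi_I\rfloor$ and $s=\lceil\phi_I\rceil$. Since $\alpha_s(q)\leq\gamma\min\{1,(q-s+1)^+\}$, the rule is $\gamma$-stable.

Now let $C\supseteq D(I,J)$ and consider the forward charges. If the forward sequence at $J$ avoids $C$, then by Lemma~\ref{lem:greedy} so does the sequence at $I$. Otherwise, let $s$ be the first position held by a member of $C$ at $J$. The first $s-1$ members are the same at both profiles. At $I$, the forward charge of $C$ is thus at most
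\[
(\phi_I-(s-1)\gamma)^+\leq\max\{1,\phi_I/\gamma\}\,\alpha_s(\phi_I),
\]
while at $J$ it is at least $\alpha_s(\phi_J)\geq\alpha_s(\phi_I)$.

On the two-sided domain, the backward charges are symmetric. On the right-only domain, $b_1$ is the same customer at both profiles and her backward charge does not fall. The rest of the backward sequence starts from the same date $\ell_{b_1}$ at both profiles and collects $\phi_I$ and $\phi_J$, respectively. The preceding argument applies to it. Adding the bounds gives \eqref{eq:ratio}.
\end{proof}

\subsection{Impossibility for large \texorpdfstring{$n$}{n}}

We construct many true profiles that contract to essentially the same report, and at which the rule charges essentially different customers. At the common report, one of these groups of customers must pay little. The difficulty is that stability does not prescribe whom the rule charges. We therefore arrange that each true profile conceals the data that identify the other groups, and we use the following partition theorem to do so for all groups at once. Here $\N=\{1,2,\ldots\}$.

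\begin{theorem}[\citealp{nashwilliams1965}; see also \citealp{galvin1973}]\label{thm:nw}
Let $\mathcal G$ be a family of infinite subsets of $\N$. Suppose that every infinite $M\subseteq\N$ has a finite initial segment that determines whether $M\in\mathcal G$. Then every infinite $H\subseteq\N$ has an infinite subset $H'$ such that either all or none of the infinite subsets of $H'$ belong to $\mathcal G$.
\end{theorem}

In what follows, half-open intervals denote sets of integers. A \emph{staircase} is a strictly increasing map $g:A\to\N$ with $g(t)>t$, where $A$ is a nonempty finite interval of $\N$. It represents the intervals $[t,g(t))$, $t\in A$. Its \emph{length} is the largest number of pairwise disjoint intervals among them. A \emph{weighting} assigns to every staircase $g$ numbers $y_t(g)\geq0$, $t\in A$, whose sum is at most $\gamma$ times the length of $g$.

\begin{lemma}[Truncating a staircase]\label{lem:staircase}
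For every weighting $y$, integer $k\geq1$ and $\eta>0$, there are a staircase $g:A\to\N$, an interval $A'\subseteq A$ and a partition $A'=X\cup Y$ such that:
\begin{enumerate}[label=(\alph*)]
\item the restriction $g|_{A'}$ has length $k$;
\item two integers suffice to meet all intervals $[t,g(t))$ with $t\in A\setminus A'$;
\item $y_Y(g|_{A'})+y_X(g)<\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=\gamma(k+1)$ and fix an integer $K>3B/\eta$. Given an infinite set $M\subseteq\N$, name its elements, in increasing order,
\begin{equation}\label{eq:code}
c_0<c_1<\cdots<c_{K+1}<g(c_0)<g(c_0+1)<g(c_0+2)<\cdots.
\end{equation}
This defines a strictly increasing map $g$ on the integers $t\geq c_0$, with $g(t)>t$. Write $g^a$ for its $a$th iterate. For $c\geq c_0$ and $b\geq1$, the restriction of $g$ to $[c,g^b(c))$ has length $b$. Indeed, the intervals starting at $c,g(c),\ldots,g^{b-1}(c)$ are disjoint, and all intervals starting in $[g^a(c),g^{a+1}(c))$ contain $g^{a+1}(c)-1$.

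For $\theta\in\{1,\ldots,K\}$, put
\[
A_\theta=[c_\theta,g^k(c_\theta)),\qquad
Y_\theta=\bigcup_{a=0}^{k-1}\bigl[g^a(c_{\theta+1}),\,g^{a+1}(c_{\theta-1})\bigr),\qquad
X_\theta=A_\theta\setminus Y_\theta.
\]
Call $M$ \emph{$\theta$-good} if $y_{Y_\theta}(g|_{A_\theta})\leq B/K$. Whether this holds is determined by a finite initial segment of $M$.

We first show that every infinite $H\subseteq\N$ has a $\theta$-good subset. Let $c_0,\ldots,c_\theta$ be the first $\theta+1$ elements of $H$. In \eqref{eq:code}, they are followed by the $h=K+1-\theta+c_\theta-c_0$ entries
\begin{equation}\label{eq:hidden}
c_{\theta+1},\ldots,c_{K+1},\ g(c_0),\ldots,g(c_\theta-1).
\end{equation}
Divide the next $Kh$ elements of $H$ into $K$ consecutive batches of size $h$. Form $K$ sets $M$, each consisting of $c_0,\ldots,c_\theta$, one batch, and all elements of $H$ after the last batch. These sets differ only in the entries \eqref{eq:hidden}. They therefore define the same map $g$ on $[c_\theta,\infty)$, and the same staircase $g|_{A_\theta}$.

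For each of these sets, $u=c_{\theta+1}$ and $v=g(c_{\theta-1})$ lie in the chosen batch, and $Y_\theta$ is the union of the intervals $[g^a(u),g^a(v))$ for $a<k$. The $K$ intervals $[u,v)$ are disjoint subintervals of $[c_\theta,g(c_\theta))$. Since $g$ is increasing, the $K$ intervals $[g^a(u),g^a(v))$ are disjoint subintervals of $[g^a(c_\theta),g^{a+1}(c_\theta))$. Thus the $K$ sets $Y_\theta$ are disjoint subsets of $A_\theta$. The total weight of $g|_{A_\theta}$ is at most $B$, so one of the $K$ sets $M$ is $\theta$-good.

Now apply Theorem~\ref{thm:nw} successively to the families of $\theta$-good sets for $\theta=1,\ldots,K$, each time inside the set obtained before. The preceding argument excludes the alternative that no infinite subset is $\theta$-good. We obtain a set $M$ that is $\theta$-good for every $\theta$.

Fix this set and let $A=[c_1,g^k(c_K))$. This interval contains every $A_\theta$ and is contained in $[c_1,g^{k+1}(c_1))$, so the total weight of $g|_A$ is at most $B$. By \eqref{eq:code}, we have $g^a(c_0)<\cdots<g^a(c_{K+1})<g^{a+1}(c_0)$ for every $a$. Hence the sets
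\[
E_\theta=\bigcup_{a\geq0}\bigl[g^a(c_\theta),g^a(c_{\theta+1})\bigr),\qquad 0\leq\theta\leq K,
\]
are pairwise disjoint, and $X_\theta\subseteq E_{\theta-1}\cup E_\theta$. No integer lies in more than two of the sets $X_\theta$, so $y_{X_\theta}(g|_A)\leq2B/K$ for some $\theta$.

The staircase $g|_A$, with $A'=A_\theta$, $X=X_\theta$ and $Y=Y_\theta$, satisfies (a) and (c). For (b), the intervals starting in $[c_1,c_\theta)$ contain $c_\theta$, and those starting in $[g^k(c_\theta),g^k(c_K))$ contain $g^k(c_K)$.
\end{proof}

We now turn staircases into profiles. The next theorem does not assume budget balance.

\begin{theorem}[Cost shifting]\label{thm:shift}
Let $\gamma\geq1$, $m\geq2$ and $\eta>0$. There is an $n_0$ such that, for every $n\geq n_0$, every $\gamma$-stable rule $x$ for $n$ customers admits the following contractions, where $D=D(I,J)$:
\begin{enumerate}[label=(\roman*)]
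\item a two-sided contraction with $\tau_I=m$, $\;x_{N\setminus D}(I)<\eta$ and $x_D(J)<2\gamma+\eta$;
\item a right-only contraction with $\tau_I=m$, $\;x_{N\setminus D}(I)<\gamma+\eta$ and $x_D(J)<2\gamma+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix one of the two parts. Suppose that it fails for infinitely many $n$, and choose a counterexample $x^n$ for each such $n$.

Let $g:A\to\N$ be a staircase, $n\geq\max g$, and $s\in\{0,\ldots,n^2\}^N$. Put $\sigma_t=(s_t+1)/(n^2+2)\in(0,1)$ and define the profile $P(g,s)$ by
\[
P_t(g,s)=
\begin{cases}
[t,\ g(t)-\sigma_t], & t\in A,\\
[0,\ n+1-\sigma_t], & t\notin A,\text{ in part (i)},\\
[t,\ n+1-\sigma_t], & t\notin A,\text{ in part (ii)}.
\end{cases}
\]
Raising $s_t$ contracts the interval of customer $t$ without changing any overlap. The cost of $A$ at this profile is the length of $g$.

Let $s$ be uniform on $\{0,\ldots,n^2-1\}^N$, and set $y^n_t(g)=\mathbb E\,[x^n_t(P(g,s))^+]$ for $t\in A$. Stability, applied to the members of $A$ with positive payments, shows that $y^n_A(g)$ is at most $\gamma$ times the length of $g$. There are countably many pairs $(g,t)$, so along a subsequence all the numbers $y^n_t(g)$ converge. Their limits form a weighting. Apply Lemma~\ref{lem:staircase} to it, with $k=m$ in part (i) and $k=m-1$ in part (ii), to obtain $g,A,A',X,Y$.

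Take a large $n$ in the subsequence. Let $Z=\varnothing$ in part (i) and $Z=\{t\in N:t>\max A\}$ in part (ii). Define
\[
D=N\setminus(Y\cup Z),\qquad I=P(g|_{A'},s),\qquad J=P(g,s+\mathbf 1_D).
\]
Then $I\to J$ is a contraction of the required kind, and $D(I,J)=D$. The distributions of $s$ and $s+\mathbf 1_D$ are within total variation distance $|D|/n^2\leq1/n$, and no customer pays more than $\gamma$. Therefore
\[
\mathbb E\Bigl[\,\sum_{t\in Y}x^n_t(I)^++\sum_{t\in X}x^n_t(J)^+\Bigr]
\leq y^n_Y(g|_{A'})+y^n_X(g)+\frac{\gamma|X|}{n}<\eta
\]
when $n$ is large enough. Fix a realization of $s$ with $x^n_Y(I)<\eta$ and $x^n_X(J)<\eta$.

In part (i), the customers outside $A'$ accept at $I$ every date accepted by a member of $A'$, so $\tau_I=k=m$. In part (ii), they all accept date $n$, and customer $n$ meets no member of $A'$. Hence $\tau_I=k+1=m$ and $x^n_Z(I)\leq\gamma$. This gives the stated bounds on $x^n_{N\setminus D}(I)$.

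At $J$, two dates serve $A\setminus A'$, and the interval of every member of $D\setminus A$ contains all intervals of $A$. Thus $\tau_J(D\setminus X)\leq2$, and $x^n_D(J)\leq2\gamma+x^n_X(J)<2\gamma+\eta$. This contradicts the choice of $x^n$.
\end{proof}

The two-ended rule and the cost-shifting theorem together determine the optimal ratios.

\begin{theorem}[Exact large-population ratios]\label{thm:main}
For every $\gamma\geq1$ and every integer $m\geq1$,
\[
\lim_{n\to\infty}\rho^{\two}_\gamma(n,m)=\max\Bigl\{1,\frac{m}{2\gamma}\Bigr\},
\qquad
\lim_{n\to\infty}\rho^{\one}_\gamma(n,m)=\max\Bigl\{1,\frac{m-\gamma}{2\gamma}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:ends} gives the upper bounds for every $n$, which settles $m=1$. Let $m\geq2$, $\eta>0$ and $n\geq n_0$. By budget balance, the coalition $D$ in Theorem~\ref{thm:shift} pays more than $m-\eta$ at $I$ in part (i), and more than $m-\gamma-\eta$ in part (ii). Hence \eqref{eq:ratio} requires
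\[
\rho\geq\frac{m-\eta}{2\gamma+\eta}
\qquad\text{and}\qquad
\rho\geq\frac{m-\gamma-\eta}{2\gamma+\eta},
\]
respectively. Let $\eta$ tend to zero.
\end{proof}

\section{Finite Populations}\label{sec:finite}

For $\gamma=1$, Example~\ref{ex:path} reaches the limits in Theorem~\ref{thm:main} with $2m-1$ customers, so the ratio can be linear in $n$. This section shows that any fixed relaxation of the core makes the growth far slower. Both bounds hold for every number of dates.

\subsection{Two-sided domain}\label{sec:power}

Let $n\geq2$ and $\gamma>1$, and put $\delta=\ln\gamma/\ln n$ and $p=1+\delta$. Let $u(I)$ maximize $u_N$ over all $u\geq0$ satisfying
\begin{equation}\label{eq:program}
\sum_{i:\,t\in I_i}u_i^p\leq1\qquad\text{for every date }t.
\end{equation}
In the variables $u_i^p$, this maximizes a strictly concave function over a polytope, so the maximizer is unique. It is strictly positive, because the polytope contains a positive point and $z^{1/p}$ has infinite slope at zero. The \emph{power rule} is $x(I)=\tau_I\,u(I)/u_N(I)$.

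\begin{theorem}[Power rule]\label{thm:power}
Let $n\geq2$ and $\gamma>1$, and let $r>e$ solve $r\ln(r/e)=\ln n/\ln\gamma$. The power rule is $\gamma$-core-selecting and has ratio $\gamma r$ at every profile on the two-sided domain. For fixed $\gamma$, this ratio is $O(\log n/\log\log n)$.
\end{theorem}
\begin{proof}
The indicator vector of a pairwise disjoint subfamily satisfies \eqref{eq:program}, so $u_N(I)\geq\tau_I$. By H\"older's inequality, the values $u_i(I)$ of customers who share a date add up to at most $n^{1-1/p}\leq n^\delta=\gamma$. Hence $u_S(I)\leq\gamma\tau_I(S)$ for all $S$. It follows that $u(I)/\gamma\leq x(I)\leq u(I)$ and that the rule is $\gamma$-core-selecting.

Let $C\supseteq D(I,J)$ be nonempty, and write $u=u(I)$ and $v=u(J)$. Setting the coordinates of $v$ in $C$ to zero gives a vector that is feasible at $I$. Thus $v_N-u_N\leq v_C$. Moreover, $u$ is feasible at $J$. The first-order condition at $J$, taken in the variables $v_i^p$ in the direction of $(u_i^p)_i$, reads
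\[
\sum_{i\in N}v_i\bigl((u_i/v_i)^p-1\bigr)\leq0.
\]
The function $\psi(q)=q^p-1-p(q-1)$ is convex and nonnegative for $q\geq0$. By Jensen's inequality,
\[
v_C\,\psi(u_C/v_C)\leq\sum_{i\in N}v_i\,\psi(u_i/v_i)\leq p\,(v_N-u_N)\leq p\,v_C.
\]
For $q=u_C/v_C$, this says that $q^p\leq1+pq$. Since $q^p\geq q+\delta q\ln q$, we obtain $q\ln(q/e)\leq1/\delta$, and so $q\leq r$. Therefore $x_C(I)\leq u_C\leq rv_C\leq\gamma r\,x_C(J)$.
\end{proof}

\subsection{One-sided domain with endpoint verification}\label{sec:anchor}

Verified endpoints give the operator a numbering of dates that customers cannot change. We use it to select a sparse set of dates, start a short greedy sequence from each, and average the resulting charges. In this subsection, dates are integers and intervals are sets of integers, except where we return to real profiles in Theorem~\ref{thm:anchor}.

Let $T_0=1$ and $T_{d+1}=2^{T_d}$, and let $\log^*T$ be the least $d$ with $T_d\geq T$. The first lemma rounds a tuple of dates to a single date, in such a way that interleaved tuples yield few different results.

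\begin{lemma}[Rounding]\label{lem:round}
Let $d\geq0$, $j=2d+2$ and $M_d=2^{d+3}-2$. There is a partial map $\Phi_d$ on the tuples $t_0<\cdots<t_j$ in $[0,T_d)$, with values in $[t_0,t_j]$, such that:
\begin{enumerate}[label=(\alph*)]
\item every strictly increasing sequence of $M_d$ integers in $[0,T_d)$ has $j+1$ consecutive terms at which $\Phi_d$ is defined;
\item for any integers $z_1,\ldots,z_j$, the map takes at most $4^d$ values on the tuples that satisfy $t_{i-1}\leq z_i\leq t_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d=0$ there are no such tuples or sequences. Given $\Phi_d$, we construct $\Phi_{d+1}$, so that now $j=2d+4$. For $0\leq a<b<T_{d+1}$, let $h(a,b)\in[0,T_d)$ be the largest $v$ such that $(a,b]$ contains a multiple of $2^v$. This multiple is unique, since one of any two consecutive multiples of $2^v$ is divisible by $2^{v+1}$. Call it the \emph{center} of $(a,b]$. Put $h_i=h(t_{i-1},t_i)$. Uniqueness of the center of $(t_{i-1},t_{i+1}]$ implies $h_i\neq h_{i+1}$. Define $\Phi_{d+1}$ in three cases.
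\begin{enumerate}
\item If there is a \emph{peak} $h_{i-1}<h_i>h_{i+1}$, take the first one and return the center of $(t_{i-1},t_i]$.
\item If $h_1<\cdots<h_j$ and $v=\Phi_d(h_2,\ldots,h_j)$ is defined, return the smallest multiple of $2^v$ exceeding $t_0$. It lies in $(t_1,t_j]$, because $h_1<v\leq h_j$.
\item If $h_1>\cdots>h_j$ and $v=\Phi_d(h_{j-1},\ldots,h_1)$ is defined, return the largest multiple of $2^v$ not exceeding $t_j$. It lies in $(t_0,t_{j-1}]$, because $h_j<v\leq h_1$.
\end{enumerate}

For (a), a sequence of $M_{d+1}=2M_d+2$ integers has $2M_d+1$ values $h_i$. If these have a peak, the first case applies to some $j+1$ consecutive terms. Otherwise they first decrease and then increase, so $M_d+1$ consecutive values are monotone. Omit the smallest of these and apply (a) for $\Phi_d$ to the others. This gives $j-1$ consecutive values at which $\Phi_d$ is defined. Together with the adjacent smaller value, they give an instance of the second or third case.

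For (b), fix $z_1,\ldots,z_j$. In the first case,
\[
(t_{i-1},t_i]\subseteq(z_{i-1},z_{i+1}]\subseteq(t_{i-2},t_{i+1}],
\]
and the first and last of these intervals have the same center. The output is thus the center of $(z_{i-1},z_{i+1}]$, which leaves at most $j-2$ possibilities.

In the second case, $h_i=h(z_1,t_i)$ for $i\geq2$. Hence $h_{i-1}\leq h(z_1,z_i)\leq h_i$ for $i\geq3$, and by induction $v$ takes at most $4^d$ values. The output is the smallest multiple of $2^v$ exceeding $z_1$, so it is determined by $v$.

In the third case, $h_i=h(t_{i-1},z_j)$ for $i\leq j-1$. Hence $h_{i+1}\leq h(z_i,z_j)\leq h_i$ for $i\leq j-2$, and again $v$ takes at most $4^d$ values. The output is the largest multiple of $2^v$ not exceeding $z_j$. In total there are at most $2d+2+2\cdot4^d\leq4^{d+1}$ outputs.
\end{proof}

\paragraph{Steps and blocks.}
Suppose that all intervals lie in a calendar $[1,T]$. Fix $d=1+\log^*T$, and write $j=2d+2$, $M=M_d$ and $\Phi=\Phi_d$. To avoid boundary cases, add a fictitious customer with interval $\{t\}$ for every integer $t\notin[1,T]$. These customers never contract and their charges are discarded.

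For an integer $u$, let $f(u)$ be one more than the right endpoint of customer $w_I(u-1)$. We call $[u,f(u))$ a \emph{step} and this customer its \emph{owner}. A step contains its owner's interval. The map $f$ is nondecreasing, and $[u,v)$ contains $k$ pairwise disjoint intervals exactly when $f^k(u)\leq v$. The largest such $k$ is the \emph{width} of $[u,v)$.

Define the \emph{greedy dates} by $z_a=a+1$ for $a\leq0$ and $z_{a+1}=f(z_a)$ for all $a$, and call $B_a=[z_a,z_{a+1})$ a \emph{block}. Then $z_{\tau_I}\leq T+1$, and each block contains at most one date outside $[1,T]$. Monotonicity of $f$ gives
\begin{equation}\label{eq:interleave}
z_{a+s}\leq f^s(u)\leq z_{a+s+1}\qquad(u\in B_a,\ s\geq0).
\end{equation}
It also shows that a step containing $z_a$ lies strictly between $z_{a-1}$ and $z_{a+1}$.

\paragraph{Anchors.}
A \emph{chain} is a tuple $t_0<\cdots<t_j$ in $[1,T]$ at which $\Phi$ is defined and which satisfies $f(t_{i-1})\leq t_i$ for all $i$. Its \emph{anchor} is its value under $\Phi$, and its width $W\geq j$ is the width of $[t_0,t_j)$. For $c\in[1,T]$, let $\nu(c)$ be the maximum of $(j/W)^{j+2}$ over the chains with anchor $c$, or zero if there is none. For $c\notin[1,T]$, let $\nu(c)=1$. We call $\nu(c)$ the weight of $c$.

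\begin{lemma}[Density of anchors]\label{lem:density}
Any $M$ consecutive blocks have total weight at least $1$. Each block has total weight at most $L=1+2j\,4^d9^j$.
\end{lemma}
\begin{proof}
Consider the first dates of $M$ consecutive blocks. If one lies outside $[1,T]$, it has weight one. Otherwise, by Lemma~\ref{lem:round}(a), some $j+1$ consecutive ones form a chain. Its width is $j$, so its anchor has weight one.

Now consider a chain of width $W$ with anchor in $B_a$. By \eqref{eq:interleave}, each $(t_{i-1},t_i]$ contains a greedy date. The interval $[t_0,t_j]$ contains $z_a$ or $z_{a+1}$, and at most $W+1$ greedy dates in all. The chain is therefore interleaved by $j$ of the dates $z_{a-W},\ldots,z_{a+W+1}$. By Lemma~\ref{lem:round}(b), such chains have at most $4^d\binom{2W+2}{j}\leq4^d(9W/j)^j$ different anchors. The weight of $B_a$ is thus at most
\[
1+\sum_{W\geq j}4^d9^j(j/W)^2\leq L.\qedhere
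\]
\end{proof}

\paragraph{The anchor rule.}
Fix $0<\varepsilon\leq1$, and put $H=\lceil3L/\varepsilon\rceil$ and $R=MH+1$. The \emph{run} from $c$ consists of the $R$ steps that start at $c,f(c),\ldots,f^{R-1}(c)$. Let $\Lambda(t)$ be the total weight of the dates $c$ whose runs cover $t$, that is, with $c\leq t<f^R(c)$. Each step in the run from $c$ charges its owner
\[
\frac{\nu(c)}{\max\{\Lambda(t):t\text{ lies in the step}\}}.
\]
Let $y_i(I)$ be the sum of the charges to customer $i\in N$. The \emph{anchor rule} is $x(I)=\tau_I\,y(I)/y_N(I)$.

\begin{lemma}[Local cost recovery]\label{lem:recovery}
We have $H\leq\Lambda(t)\leq(R+1)L$ for all $t$. The charges $y$ are $1$-stable and satisfy $y_N(I)\geq\tau_I/(1+\varepsilon)$. If $[u,v)\subseteq[1,T]$ has width $k$, the customers whose intervals lie in $[u,v)$ are charged at least $(k-2)/2$ in total.
\end{lemma}
\begin{proof}
By \eqref{eq:interleave}, a date in $B_a$ is covered by all runs from $B_{a-R+1},\ldots,B_{a-1}$, and only by runs from $B_{a-R},\ldots,B_a$. Lemma~\ref{lem:density} gives the bounds on $\Lambda$. It also gives
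\[
\Lambda(t)\leq\Lambda(z_a)+3L\leq(1+\varepsilon)\Lambda(z_a)\qquad(t\in B_{a-1}\cup B_a).
\]
A run that covers a date has exactly one step containing it. Hence the steps containing any given date charge at most $1$ in total, and those containing $z_a$ charge at least $1/(1+\varepsilon)\geq1/2$.

A customer who accepts date $t$ is charged only by steps containing $t$, so $y$ is $1$-stable. No step contains two greedy dates. The steps containing $z_0,\ldots,z_{\tau_I-1}$ lie in $[1,T]$ and thus have owners in $N$, which gives the bound on $y_N(I)$. Finally, if $u\in B_a$, then $z_{a+k}\leq f^k(u)\leq v$. All steps containing one of $z_{a+2},\ldots,z_{a+k-1}$ therefore lie in $[u,v)$.
\end{proof}

\begin{theorem}[Anchor rule]\label{thm:anchor}
There is an absolute constant $\kappa$ with the following property. For every $n$ and $0<\varepsilon\leq1$, some $(1+\varepsilon)$-core-selecting rule has ratio $\kappa^{1+\log^*n}/\varepsilon$ at every profile on the right-only domain. If all endpoints are restricted to a fixed calendar of $T$ dates, the ratio $\kappa^{1+\log^*T}/\varepsilon$ is attainable against two-sided contractions, for every $n$.
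\end{theorem}
\begin{proof}
We first treat the calendar $[1,T]$. By Lemma~\ref{lem:recovery}, $y\leq x\leq(1+\varepsilon)y$, so the anchor rule is $(1+\varepsilon)$-core-selecting. Let $I\to J$ be any contraction and let $C\supseteq D(I,J)$. At $I$, the run from $c$ charges at most $R\nu_I(c)/H\leq2M\nu_I(c)$ in total. Call $c$ \emph{weakened} if $\nu_J(c)<4^{-j-2}\nu_I(c)$.

Suppose that $c$ is not weakened and that its run at $I$ charges a member of $C$. Then its run at $J$ also has an owner in $C$, since otherwise the two runs would have the same owners by Lemma~\ref{lem:greedy}. That owner is charged at least $\nu_J(c)/((R+1)L)$. Summing over all such $c$, their runs at $I$ charge $C$ at most
\begin{equation}\label{eq:strong}
2M\,4^{j+2}(R+1)L\;y_C(J).
\end{equation}

Suppose next that $c$ is weakened. Then $c\in[1,T]$ and $\nu_I(c)>0$. Choose a chain $t_0<\cdots<t_j$ that attains $\nu_I(c)$, and let $W$ be its width at $I$. Since $f_J\leq f_I$, it is also a chain at $J$, where its width must be at least $4W+1$. By Lemma~\ref{lem:recovery}, the customers who report intervals inside $[t_0,t_j)$ are charged at least $2W-\frac12$ at $J$. Those among them who did not contract can be served on $W$ dates, so they are charged at most $W$. The contracting customers among them are therefore charged at least $W/2$.

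Among the intervals $[t_0,t_j]$ obtained in this way, choose a minimal subfamily that covers all weakened dates. No date lies in more than two of its members, so their widths at $I$ add up to at most $4y_C(J)$. A member of width $W$ meets at most $W+2\leq2W$ blocks of $I$. The weakened dates thus have total weight at most $8Ly_C(J)$ at $I$, and their runs charge at most $16ML\,y_C(J)$. Together with \eqref{eq:strong}, this gives
\[
x_C(I)\leq2y_C(I)\leq4ML\bigl(4^{j+2}(R+1)+8\bigr)\,x_C(J).
\]
Each of $M$, $L$, $4^j$ and $\varepsilon R$ is $2^{O(d)}$, which proves the calendar statement.

On the right-only domain, number the distinct left endpoints $1,\ldots,T$ in increasing order, where $T\leq n$. Replace each interval by the set of numbers of the left endpoints that it contains. Intervals with a common point share their largest left endpoint, so all coalition costs are preserved. A right-only contraction leaves the numbering unchanged and induces a contraction on the calendar by a subset of $D(I,J)$. The calendar result therefore applies.
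\end{proof}

\section{Robustness}\label{sec:robustness}

\subsection{Small relative concealment}

Following \citet{pourpouneh2026}, suppose that no customer may conceal more than a fraction $\bar q\in(0,1)$ of the length of her interval. Theorem~\ref{thm:shift}(ii) continues to hold, with the same $n_0$.

To see this, let $\lambda=\bar q^{\,n^2+2}$ and $\pi(t)=-\lambda^t$. The map $\pi$ is continuous and strictly increasing, so applying it to all intervals preserves coalition costs. If $x$ is $\gamma$-stable, then so is the rule $I\mapsto x(\pi(I))$. The proof of Theorem~\ref{thm:shift} finds its contraction among the profiles $P(g,s)$, all of whose intervals have length at least $1/(n^2+2)$. Apply it to this rule. When $[\ell,r]$ is contracted to $[\ell,r']$, the concealed fraction of the image under $\pi$ is
\[
\frac{\lambda^{r'}-\lambda^{r}}{\lambda^{\ell}-\lambda^{r}}\leq\lambda^{r'-\ell}\leq\bar q.
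\]
Hence $\pi(I)\to\pi(J)$ is the required contraction for $x$. The one-sided limit in Theorem~\ref{thm:main} is unaffected by the cap, and it remains a lower bound on the two-sided domain.

\subsection{Subsidies}

Suppose that the operator only requires $x_N(I)\geq\beta\tau_I$ for some $\beta>0$, and may choose its subsidy separately at each profile. For a $\gamma$-stable rule and large $n$, Theorem~\ref{thm:shift}(ii) gives a coalition whose bill falls from more than $\beta m-\gamma-\eta$ to less than $2\gamma+\eta$. Here $m$ is arbitrary. Thus, for all constants $\beta>0$, $\gamma\geq1$ and $\rho\geq1$, there is a population size beyond which no $\gamma$-stable rule recovers a fraction $\beta$ of the cost and has ratio $\rho$ at all profiles. This holds on the right-only domain and under any positive concealment cap.

\section{Discussion and Conclusion}\label{sec:conclusion}

\subsection{Boundaries in the number of dates}

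Theorems~\ref{thm:ends} and~\ref{thm:main} also identify when collusion can be made entirely unprofitable for every population size. Among $\gamma$-core-selecting rules, ratio one is attainable at all true profiles with at most $m$ dates, for all $n$, if and only if $m\leq2\gamma$ on the two-sided domain. On a one-sided domain the condition is $m\leq3\gamma$. The two obstructions of \citet{pourpouneh2026} use three and four dates, respectively. They are therefore minimal in the number of dates as well as in the number of customers.

\subsection{Conclusion}

In sufficiently large populations, no rule with bounded overcharging can hold every coalition to a fixed share of its truthful bill, and the two-ended rule gives the best possible guarantee in the limit. Verification changes this limit only slightly. Relaxing the core, however, greatly delays its onset. For fixed $\gamma>1$, a ratio above $\rho$ becomes unavoidable only after the population reaches $\rho^{\Omega(\rho)}$ on the two-sided domain, and a tower of twos of height $\Omega(\log\rho)$ on a one-sided domain. These statements are asymptotic, and the constants in the anchor rule are large.

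The true order of growth in $n$ remains open for $\gamma>1$. Our proof of Theorem~\ref{thm:shift} gives no explicit value of $n_0$, and we do not know whether Theorems~\ref{thm:power} and~\ref{thm:anchor} are tight.

\end{document}
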